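\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fid}{\operatorname{fid}}
\newcommand{\sgn}{\operatorname{sign}}

\title{From Perfect Fidelity to Chance: The Exact Worst-Case Ceiling of
Short-Clause Decision Lists on Additive Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy on $d$ continuous features can be rewritten, to any fidelity, as an
ordered list of threshold clauses if a clause may read every feature. Rule
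inducers keep their clauses short, and we determine what this costs. Let each
clause read at most $w<d$ features, with no limit on the number of clauses or
on the resolution of the thresholds. Let the teacher choose among $K$ actions
by maximizing additive scores. We prove that the best attainable fidelity, in
the worst case over such teachers and over all visitation measures with a
bounded density, is exactly
\[
\min\Bigl\{1,\ \frac1K\Bigl\lfloor\frac{d}{d-w}\Bigr\rfloor\Bigr\}.
\]
Linear teachers have the same worst case when $K=2$, and at all but at most
$K^2/4$ widths in general. Three-literal clauses therefore approximate every
halfspace policy in dimension six arbitrarily well, while in dimension seven
they can be held arbitrarily close to a coin flip. For a halfspace that cuts
the observation space and has more than $2w$ nonzero weights, we also fix a
bound $\rho$ on the density. The worst-case advantage over chance then lies
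between constant multiples of $1/\log\rho$ and $(\log\rho)^{-2^{-w}}$, it is
$\Theta(1/\log\rho)$ for $w=1$, and $\Theta(\log\log\rho)$ invented Boolean
predicates are necessary and sufficient to reach any fixed fidelity between
$1/2$ and $1$. The proofs reduce a list of any length to a bounded number of
votes and apply the cancellation argument for the simplex Hilbert transform.
\end{abstract}

\section{Introduction}

A rule list distilled from a neural policy has two sizes, the number of its
clauses and the length of each clause. The second decides whether a single
decision can be explained, since the explanation is the clause that fired.
\citet{garrido2026} distils reinforcement learning policies into executable
Prolog lists and proves, in Theorem~2 of that work, that threshold lists at
resolution $B$ reach disagreement $O(1/B)$ with a teacher whose decision
boundary is regular. The proof uses clauses of up to $2d$ literals, whereas
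the inducer described there stops at three. The only obstruction identified
is the number of grid cells that an oblique boundary crosses, which a finer
grid and a longer list would overcome. We ask how much of the conversion
theorem can be kept when the clauses must stay short and everything else is
free.

We give three answers. The first is an exact formula. For additive teachers
with $K$ actions and clauses that read $w<d$ features, the worst-case fidelity
is $\min\{1,r/K\}$, where $r=\lfloor d/(d-w)\rfloor$
(Theorem~\ref{thm:additive}). It equals chance until a clause may read half of
the features, and it rises by $1/K$ at the fractions $1/2,2/3,3/4,\dots$ until
it reaches one. Linear teachers attain the same value, except possibly at
$K^2/4$ widths when $K\ge3$ (Theorem~\ref{thm:linear}). The second answer
concerns each halfspace separately. If it cuts the observation space and has
$p$ nonzero weights, its worst-case fidelity is $1$ when $2w\ge p$ and $1/2$
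otherwise, and the approach to $1/2$ is polylogarithmic in the density of the
visitation measure (Theorem~\ref{thm:halfspace}). The collapse extends to any
teacher, neural or otherwise, with one differentiable boundary point whose
normal has more than $2w$ nonzero entries. The third answer gives the cost of
a repair: for those halfspaces, the number of invented Boolean predicates
needed to lift the ceiling is doubly logarithmic in the density bound
(Theorem~\ref{thm:invented}).

The difficulty is that nothing bounds the length of the list, so the students
cannot be counted. We use the first-match semantics instead. Deleting all
clauses that read feature $i$ leaves a list whose output is a vote cast in
ignorance of that feature. The output of the full list receives at least
$d-w$ of these $d$ votes, so the votes leave at most $r$ candidate actions.
Making each vote uninformative is easy, but it bounds the fidelity only by
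$d/(K(d-w))$, which is $7/8$ for two actions, three literals and seven
features. To reach $1/2$ the votes must be uninformative jointly. We achieve
this by spreading the visitation evenly over many dyadic distances from the
decision boundary.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting}
fixes the setting. Section~\ref{sec:construction} builds the hard instances,
Section~\ref{sec:theory} proves the results, and
Section~\ref{sec:discussion} records what remains open.

\section{Related work}
\label{sec:related}

Three lines of work meet here. The first studies the width of decision lists,
a model due to \citet{rivest1987}, and of formulas in disjunctive normal form.
\citet{odonnell2007} show that approximating majority on $d$ uniform bits by
such a formula takes size $2^{\Theta(\sqrt d)}$. \citet{blais2013} approximate
every Boolean function with width a constant fraction of $d$, and
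\citet{filmus2026} approximate functions of bounded total influence by lists
of bounded width. These results assume a product measure on a Boolean cube,
where bounded width and dimension leave finitely many clauses. We fix the
dimension and allow real thresholds and dependent features. In this setting
the closest results we know are those of \citet{garrido2026}, which place no
ceiling on fidelity once the resolution is free.

The second line is communication complexity in the number-on-the-forehead
model. \citet{hastad1991} observed that a gate of small fan-in is visible to
some player, and our votes use the same observation. First-match semantics
lets us do so at a cost independent of the number of clauses. The voting
puzzle of \citet{aspnes1994} shows that votes which are individually useless
can have a majority that is almost always right, which is why we need joint
independence. Cylinder intersections, and the Cauchy--Schwarz argument that
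bounds their discrepancy, come from \citet{babai1992}. Hiding a comparison at
a random scale is a standard device for the two-party greater-than problem,
used for example by \citet{viola2015}. Our construction with invented
predicates runs a protocol from that paper, which improves one of
\citet{nisan1993}.

The third line is harmonic analysis. Following \citet{tao2016},
\citet{zorin2017} proved that the simplex Hilbert transform cancels across
scales. \citet{durcik2019} obtained a power saving by a telescoping method
that goes back to \citet{kovac2012}. Our Lemma~\ref{lem:cancel} is a dyadic
variant of their estimate with vector variables. Its proof follows their
scheme and is included for completeness; for three or more functions their
exponent is twice ours. What we add is the reduction from lists of unbounded
length to this estimate, and the matching constructions that make the
resulting bounds exact.

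\section{Problem setting}
\label{sec:setting}

The observation space is $X=[0,1]^d$, the actions are $[K]=\{1,\dots,K\}$ with
$K\ge2$, and $1\le w<d$. With two actions we also use the labels $\pm1$. We
write
\[
u=d-w,\qquad r=\lfloor d/u\rfloor .
\]
Unless called absolute, positive constants $c,C$ may depend on $d$, $w$, $K$,
a fixed linear teacher and a fixed target fidelity. They never depend on the
list, on the number of scales $N$, or on the density bound $\rho$.

\begin{assumption}[Admissible visitation]
\label{asm:mu}
The visitation measure $\mu$ is a probability measure on $X$ whose density
lies between two positive constants. We call such a measure \emph{admissible}
and write $\rho(\mu)$ for the essential supremum of its density.
\end{assumption}

\begin{definition}[Additive and linear teachers]
A teacher $\pi_T\colon X\to[K]$ is \emph{additive} if
\[
\pi_T(x)=\arg\max_a q_a(x),\qquad q_a(x)=\sum_{i=1}^d g_{a,i}(x_i),
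\]
where each $g_{a,i}$ is bounded with finitely many discontinuities and the
maximizer is unique almost everywhere. It is \emph{linear} if every $g_{a,i}$
is affine.
\end{definition}

\begin{definition}[Lists of width $w$]
A \emph{clause} consists of an action and a Borel condition, its \emph{body},
on a set of features, which the clause is said to \emph{read}. A \emph{list}
$L$ is a finite sequence of clauses ending in a default clause that reads
nothing and is always satisfied. The first clause satisfied by $x$
\emph{fires}, and $L(x)$ is its action. The list has \emph{width $w$} if every
clause reads at most $w$ features. It is a \emph{threshold list} if every body
is a conjunction of literals $x_i\ge t$ and $x_i<t$.
\end{definition}

\begin{definition}[Fidelity ceiling]
Let $\fid_w(\pi_T,\mu)$ be the supremum of $\mu(L=\pi_T)$ over lists $L$ of
width $w$, and let $\Phi_w(\pi_T)$ be its infimum over admissible $\mu$. We
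write $\Phi^{\mathrm{add}}$ and $\Phi^{\mathrm{lin}}$ for the infima of
$\Phi_w(\pi_T)$ over additive and over linear teachers with $d$ features and
$K$ actions.
\end{definition}

A clause with $w$ literals reads at most $w$ features, so our upper bounds on
fidelity cover such clauses. They also cover oblique or neural tests on $w$
features. Our lower bounds use threshold lists only. The additive and linear
teachers in our hard instances have boundaries contained in finitely many
hyperplanes, so those instances satisfy Assumption~4 of \citet{garrido2026},
under which the conversion theorem is proved.

\section{Votes, scales, and embeddings}
\label{sec:construction}

The upper bounds on fidelity combine three constructions. The first summarizes
a list. For $J\subseteq[d]$, delete from $L$ every clause that reads a feature
in $J$; the default survives. Let $\iota_J(x)$ be the position in $L$ of the
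first surviving clause satisfied by $x$, and call its action the \emph{vote}
$b_J(x)$. We abbreviate $\iota_{\{i\}}$ and $b_{\{i\}}$ to $\iota_i$ and
$b_i$. Neither $\iota_J$ nor $b_J$ depends on the features in $J$, and
\begin{equation}
\label{eq:vote}
b_J(x)=L(x)\quad\text{whenever the clause firing at $x$ reads no feature in
$J$.}
\end{equation}

The second construction hides an action in a sum at a random scale. Fix
$m\in\{1,2\}$, an integer $n\ge2$, and distinct unit vectors
$\theta_1,\dots,\theta_K\in\R^m$, so that $K=2$ if $m=1$. In every application
$n\le d^2$. The open cone
\[
V_a=\{s\in\R^m:\theta_a\cdot s>\theta_{a'}\cdot s\text{ for all }a'\ne a\}
\]
contains $\theta_a$, so we may fix $v_a\in\mathbb{Z}^m$ with
$v_a+[-2n,2n]^m\subset V_a$. Given $N\ge1$, draw independently an action $a$
uniform on $[K]$, a scale $t$ uniform on $[N]$, and points
$y_1,\dots,y_{n-1},z_1,\dots,z_n$ uniform on $[0,1]^m$. Set
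\begin{equation}
\label{eq:law}
s=2^{-t}(v_a+z_1+\dots+z_n),\qquad y_n=s-y_1-\dots-y_{n-1}.
\end{equation}
Then $\sum_iy_i=s\in V_a$, and every $y_i$ lies in $Y=[-R,R]^m$ for an integer
$R$ independent of $N$. Let $\nu_a$ be the law of $y=(y_1,\dots,y_n)$ given
$a$.

The third construction turns $y$ into an observation. An \emph{embedding} with
feature sets $J_1,\dots,J_n\subseteq[d]$ is a Borel map
$x=\Theta(y,\zeta)\in X$, where $y\in Y^n$ and $\zeta$ is independent auxiliary
randomness, such that changing $y_i$ alone changes only features in $J_i$. The
vote $b_{J_i}(x)$ then does not depend on $y_i$. The embedding \emph{matches}
a teacher if $\pi_T(x)=a$ almost surely. We let $\mu_N$ be the mixture of the
law of $x$, with weight $1-1/N$, and the uniform law on $X$, with weight
$1/N$. It is admissible whenever $x$ has a bounded density. We use two
embeddings.

The \emph{grid embedding} has $m=2$, $n=d$ and $J_i=\{i\}$. Partition $Y$ into
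$G$ squares of side $2^{-N}$, partition $[0,1]$ into $G$ equal intervals, and
pair the squares with the intervals. Using $\zeta$, draw each $x_i$ uniformly
from the interval paired with the square containing $y_i$. The density of $x$
is at most $G^d$. Let $g(x_i)$ be the centre of the square paired with the
interval containing $x_i$. Each coordinate of $\sum_ig(x_i)-s$ is at most
$n2^{-N}$ in absolute value, so $\sum_ig(x_i)\in V_a$. The embedding therefore
matches the additive teacher with scores $\sum_i\theta_a\cdot g(x_i)$. These
scores take finitely many values, and adding small distinct constants to them
removes all ties while preserving strict inequalities.

The \emph{linear embedding} starts from an interior point $x^*$ of $X$, an
$m\times d$ matrix $A$ with $m<d$, and $m$-element sets $J_i$ on whose columns
$A$ is invertible. Let $M_i\colon\R^m\to\R^d$ be the right inverse of $A$ whose
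range is supported on $J_i$. With $\zeta$ uniform on the unit ball of
$\ker A$, put
\begin{equation}
\label{eq:embed}
x=x^*+\eta\Bigl(\zeta+\sum_{i=1}^nM_iy_i\Bigr),
\end{equation}
where $\eta>0$ is small enough, independently of $N$, to keep $x$ in $X$.
Since $A(x-x^*)=\eta s$, this matches the linear teacher with scores
$\theta_a\cdot A(x-x^*)$. The density of $s$ is at most $2^{mN}$, and given $y$
the orthogonal projection of $x$ onto $\ker A$ is uniform on a ball of radius
$\eta$. Hence $\rho(\mu_N)\le C2^{mN}$ for fixed $\eta$.

\section{Theory}
\label{sec:theory}

We begin with what short clauses can do. Subtracting one function from all
scores does not change their maximizer, and the function can be chosen so that
each score loses a different block of features. The order of the list then
compares the scores, although no clause sees enough to compare them.

\begin{proposition}[A list that separates $r$ actions]
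\label{prop:construct}
Let $\pi_T$ be additive and $\mu$ admissible. Along any sequence of product
grids whose mesh tends to zero, there are threshold lists of width $w$ with
fidelity at least $\min\{1,r/K\}-o(1)$. If $\pi_T$ is linear, each clause needs
at most $w$ literals.
\end{proposition}

\begin{proof}
Let $\mathcal{B}$ consist of the $\min\{r,K\}$ actions that the teacher takes
most often, so that $\mu(\pi_T\in\mathcal{B})\ge\min\{1,r/K\}$. Since
$ru\le d$, there are disjoint sets $D_a\subset[d]$ of size $u$ for
$a\in\mathcal{B}$. Define
\[
U_a(x)=q_a(x)-\sum_{a'\in\mathcal{B}}\sum_{i\in D_{a'}}g_{a',i}(x_i),
\qquad a\in\mathcal{B}.
\]
Then $U_a-U_{a'}=q_a-q_{a'}$, and $U_a$ depends only on the $w$ features
outside $D_a$. For each $a\in\mathcal{B}$ and each grid cell $P$ in those
features, form a clause with body $P$, action $a$ and priority $\inf_PU_a$.
Sort the clauses by decreasing priority and append any default.

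A point $x$ satisfies one of these clauses for each $a\in\mathcal{B}$. For
almost every $x$ its priority tends to $U_a(x)$ as the mesh tends to zero. So
for almost every $x$ with $\pi_T(x)\in\mathcal{B}$ the list eventually agrees
with the teacher, and Fatou's lemma gives the bound.

If $U_a$ is affine, delete from each body, in each feature, the bound on the
side toward which $U_a$ does not decrease. The infimum of $U_a$ over the body
is unchanged. The highest priority among the satisfied clauses for $a$ thus
lies between its former value and $U_a(x)$, and it has the same limit.
\end{proof}

The converse starts from the fact that the votes confine a list to a short
list of actions.

\begin{lemma}[Votes leave few candidates]
\label{lem:votes}
Let $L$ have width $w$. On any set where the votes $b_1,\dots,b_d$ are
constant, $L$ takes at most $r$ values. If $u\ge2$ and
\begin{equation}
\label{eq:slack}
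(r+1)u-d>\binom{r+1}{2},
\end{equation}
the same holds on any set where the votes $b_J$ with $|J|=2$ are constant.
\end{lemma}

\begin{proof}
For each value $a$ that $L$ takes on the set, choose a point at which it is
taken and a set $D_a$ of $u$ features that the firing clause does not read.
By \eqref{eq:vote}, $b_J=a$ at that point for every $J\subseteq D_a$. In the
first case the sets $D_a$ are therefore disjoint, and there are at most $r$ of
them. In the second case any two share at most one feature. Then $r+1$ of them
would cover at least $(r+1)u-\binom{r+1}{2}>d$ features, which is impossible.
\end{proof}

A set $E\subseteq Y^n$ is a \emph{cylinder intersection of order $k$} if
$E=\bigcap_{i\in I}E_i$ for some $I\subseteq[n]$ of size $k$, where each $E_i$
is Borel and membership in $E_i$ does not depend on $y_i$. Under an embedding,
a pattern of votes is such a set. The next lemma shows that it says almost
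nothing about the hidden action. Put $\beta_2=1$, and $\beta_k=2^{1-k}$ for
$k\ge3$.

\begin{lemma}[Cancellation across scales, after \citealp{durcik2019}]
\label{lem:cancel}
Let $2\le k\le n$. Every cylinder intersection $E$ of order $k$ satisfies
$|\nu_a(E)-\nu_{a'}(E)|\le CN^{-\beta_k}$ for all actions $a,a'$.
\end{lemma}

\begin{proof}
Let $a\ne a'$, let $\phi_t$ be the uniform probability density on
$[0,2^{-t}]^m$, and put
\[
\Delta_t=\phi_t(\cdot-2^{-t}v_a)-\phi_t(\cdot-2^{-t}v_{a'}).
\]
By \eqref{eq:law}, the signed measure $\nu_a-\nu_{a'}$ has density
\[
\frac1N\sum_{t=1}^N\bigl(\Delta_t*\phi_t^{*(n-1)}\bigr)(y_1+\dots+y_n)\,
\one_Y(y_n)\prod_{i<n}\one_{[0,1]^m}(y_i).
\]
Freeze the variables outside $I$, which range over a set of bounded volume,
and rename the others $y_1,\dots,y_k$. Absorb the cutoffs on
$y_1,\dots,y_{k-1}$ into the indicator of $E_k$, and the cutoff on $y_k$ into
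that of $E_1$. We obtain indicator functions $F_i$, independent of $y_i$, such
that $F_k$ has bounded support in $(\R^m)^{k-1}$. It suffices to prove
$\sum_{t\le N}|\Lambda_t|\le CN^{1-\beta_k}$ for
\[
\Lambda_t=\int\prod_{i=1}^kF_i(y)\,
\bigl(\Delta_t*\phi_t^{*(k-2)}*\chi_t\bigr)(y_1+\dots+y_k)\,dy .
\]
Here $\chi_t$ is a translate of $\phi_t^{*(n-k+1)}$, and we use only that it is
a probability density. Write
$\hat\kappa(\xi)=\int\kappa(y)e^{-\mathrm{i}\xi\cdot y}dy$.

If $k=2$, both $F_i$ are indicators of bounded subsets of $\R^m$, and
Plancherel's identity gives
$|\Lambda_t|\le\int|\hat F_1||\hat F_2||\hat\Delta_t|$. Now
$\hat\Delta_t(\xi)=\hat\Delta_0(2^{-t}\xi)$ and
$|\hat\Delta_0(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$, so
$\sum_t|\hat\Delta_t|\le C$ pointwise. The Cauchy--Schwarz inequality yields
$\sum_t|\Lambda_t|\le C$, as required.

Let $k\ge3$ and $q=2^{k-1}$. For kernels $\kappa_1,\dots,\kappa_{k-1}$ on
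$\R^m$ define
\[
Q(\kappa_1,\dots,\kappa_{k-1})=\int\prod_{\omega\in\{0,1\}^{k-1}}F_k(y^\omega)
\prod_{i<k}\kappa_i(y_i^0-p_i)\kappa_i(y_i^1-p_i)\,dy^0\,dy^1\,dp,
\]
where $y^\omega=(y_1^{\omega_1},\dots,y_{k-1}^{\omega_{k-1}})$. We first bound
one scale in terms of $Q$. Expanding the convolution gives
$\Lambda_t=\int\Lambda_t(p)\,dp$, with
\[
\Lambda_t(p)=\int\prod_{i=1}^kF_i(y)\,\Delta_t(y_1-p_1)
\prod_{i=2}^{k-1}\phi_t(y_i-p_i)\,
\chi_t\Bigl(y_k+\sum_{i<k}p_i\Bigr)dy .
\]
We use the box inequality \citep{babai1992}. For independent random variables
$y_i$, independent copies $y_i^0,y_i^1$ of them, and real functions $H_i$
bounded by one and independent of $y_i$, it states that
\[
\Bigl|\E\prod_{i=1}^kH_i\Bigr|^{q}\le\E\prod_\omega H_k(y^\omega).
\]
It follows from $k-1$ applications of Cauchy--Schwarz, the $i$th of which
duplicates $y_i$ and removes the copies of $H_i$. The two parts of $\Delta_t$
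have disjoint supports, so $|\Delta_t|/2$ is a probability density. Apply the
inequality to the densities in $\Lambda_t(p)$, with $H_i=F_i$ for $i<k$ and
$H_k=F_k\sgn\Delta_t(y_1-p_1)$, and integrate over $p$. Since $\Lambda_t(p)$
vanishes outside a bounded set that does not depend on $t$, H\"older's
inequality gives
\begin{equation}
\label{eq:onescale}
|\Lambda_t|^q\le C\int|\Lambda_t(p)|^q\,dp
\le C\,Q(\Delta_t,\phi_t,\dots,\phi_t).
\end{equation}

We next show that the right-hand side telescopes. Fix $i$ and suppose that the
kernels other than $\kappa_i$ are nonnegative. The integral over
$y_i^0,y_i^1,p_i$ in $Q$ equals
\[
\int\Bigl(\int H(y_i)\kappa_i(y_i-p_i)\,dy_i\Bigr)^2dp_i,
\]
where $H(y_i)$ is the product of $F_k$ over the choices of the other
superscripts. By Plancherel's identity,
\begin{equation}
\label{eq:positive}
Q(\kappa_1,\dots,\kappa_{k-1})=\int|\hat\kappa_i|^2\,dW
\end{equation}
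for a nonnegative measure $W$ that does not depend on $\kappa_i$. The density
$\phi_t$ is the average of the translates of $\phi_{t+1}$ by
$2^{-t-1}\{0,1\}^m$. With $\alpha=2^{-t-2}\xi$ and $v=v_a-v_{a'}$ we therefore
have
\[
|\hat\phi_t|^2=|\hat\phi_{t+1}|^2\prod_{j=1}^m\cos^2\alpha_j,
\qquad
|\hat\Delta_t|=2\,|\sin(2\alpha\cdot v)|\,|\hat\phi_t| .
\]
Because $v$ is an integer vector,
$|\sin(2\alpha\cdot v)|\le2\|v\|_1\max_j|\sin\alpha_j|$. Also
$\max_j\sin^2\alpha_j\le1-\prod_j\cos^2\alpha_j$. Hence
\[
|\hat\phi_t|\le|\hat\phi_{t+1}|,\qquad
|\hat\Delta_t|^2\le16\|v\|_1^2\bigl(|\hat\phi_{t+1}|^2-|\hat\phi_t|^2\bigr).
\]
Let $\Xi_t=Q(\phi_t,\dots,\phi_t)$. Using \eqref{eq:positive} in the first
argument and then in each remaining argument, we obtain
\[
Q(\Delta_t,\phi_t,\dots,\phi_t)
\le C\bigl(Q(\phi_{t+1},\phi_t,\dots,\phi_t)-\Xi_t\bigr)
\le C(\Xi_{t+1}-\Xi_t).
\]
Finally $0\le\Xi_t\le\int F_k\le C$, as one sees by keeping only the factor
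with $\omega=0$ and integrating out $y^1$ and then $p$. Summing
\eqref{eq:onescale} gives $\sum_t|\Lambda_t|^q\le C$, and H\"older's inequality
gives $\sum_{t\le N}|\Lambda_t|\le CN^{1-1/q}$.
\end{proof}

\begin{lemma}[From candidates to fidelity]
\label{lem:transfer}
Let an embedding match $\pi_T$, let $2\le k\le n$, and let
$\pi_S\colon X\to[K]$ be Borel. Suppose that for each $\zeta$ the set $Y^n$ is
partitioned into at most $M$ cylinder intersections of order $k$, on each of
which $\pi_S(\Theta(\cdot,\zeta))$ takes at most $\ell$ values. Then
\[
\mu_N(\pi_S=\pi_T)\le\ell/K+CMN^{-\beta_k}.
\]
\end{lemma}

\begin{proof}
Fix $\zeta$. Let $\bar\nu$ be the average of the $\nu_a$, and let
$\mathcal{B}_E$ be the set of values taken on a part $E$. By
Lemma~\ref{lem:cancel}, the student outputs the hidden action with probability
at most
\[
\sum_E\sum_{a\in\mathcal{B}_E}\frac{\nu_a(E)}{K}
\le\sum_E\frac{|\mathcal{B}_E|}{K}\bigl(\bar\nu(E)+CN^{-\beta_k}\bigr)
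\le\frac\ell K+CMN^{-\beta_k}.
\]
Average over $\zeta$. The uniform part of $\mu_N$ adds at most
$1/N\le N^{-\beta_k}$.
\end{proof}

\begin{theorem}[Exact ceiling for additive teachers]
\label{thm:additive}
For all $1\le w<d$ and $K\ge2$,
\[
\Phi^{\mathrm{add}}
=\min\Bigl\{1,\ \frac1K\Bigl\lfloor\frac{d}{d-w}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:construct} gives the lower bound. For the upper bound,
take the grid embedding, its teacher, and any list of width $w$. For fixed
$\zeta$, the values of $b_1,\dots,b_d$ partition $Y^d$ into at most $K^d$
cylinder intersections of order $d$. By Lemmas~\ref{lem:votes}
and~\ref{lem:transfer}, the fidelity under $\mu_N$ is at most
$r/K+CN^{-\beta_d}$, uniformly in the list. Let $N\to\infty$.
\end{proof}

The teacher and the measure are fixed before the list, and the bound holds for
all lists at once. It therefore applies to every inducer, editor or generative
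proposer that keeps the width at $w$, even one that knows both. In the worst
case nothing improves on choosing $r$ actions in advance and abandoning the
rest. With two actions, every sufficiently oblique halfspace is already a worst
case.

\begin{theorem}[All or nothing for a halfspace]
\label{thm:halfspace}
Let $\pi_T(x)=\sgn(\lambda\cdot(x-x^*))$, where $x^*$ is interior to $X$ and
$\lambda$ has exactly $p\ge1$ nonzero entries. If $2w\ge p$, then
$\Phi_w(\pi_T)=1$, and clauses of $w$ literals suffice. If $2w<p$, then
$\Phi_w(\pi_T)=1/2$, and for all sufficiently large $\rho$,
\begin{equation}
\label{eq:rate}
\frac12+\frac{c}{\log\rho}
\;\le\;\inf_{\mu:\,\rho(\mu)\le\rho}\fid_w(\pi_T,\mu)
\;\le\;\frac12+\frac{C}{(\log\rho)^{\beta_{w+1}}},
\end{equation}
the infimum being over admissible measures. The exponent $\beta_{w+1}$ is $1$
for $w=1$ and $2^{-w}$ for $w\ge2$.
\end{theorem}

\begin{proof}
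If $p=1$, one literal suffices. If $2\le p\le2w$, apply
Proposition~\ref{prop:construct} to the $p$ relevant features with width
$\lceil p/2\rceil$, for which $r\ge2$. Assume now that $2w<p$. It is enough to
prove \eqref{eq:rate}.

For the upper bound let $n=2w+1$, and renumber the features so that
$\lambda_1,\dots,\lambda_n$ are nonzero. Take the linear embedding with $m=1$,
$A=\lambda^{\top}$ and $J_i=\{i\}$. Choosing $N=\log_2\rho-O(1)$ ensures
$\rho(\mu_N)\le\rho$. Given a list of width $w$, assign to each clause a set
$I\subseteq[n]$ of $w+1$ features that it does not read. Call $I$, together
with the clause's action, the type of the clause. For any such $I$, every
clause fails to read some feature in $I$, so
$\iota_\emptyset=\min_{i\in I}\iota_i$. Moreover $\iota_i\le\iota_I$ for
$i\in I$. The event that the firing clause has type $(I,a)$ is therefore
\[
\bigcap_{i\in I}\bigl\{\iota_i=\iota_I
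\text{ and the clause at position $\iota_I$ has type }(I,a)\bigr\}.
\]
For fixed $\zeta$ this is a cylinder intersection of order $w+1$, and the list
is constant on it. There are at most $2^{n+1}$ types, so
Lemma~\ref{lem:transfer} with $\ell=1$ gives the upper bound.

For the lower bound let $\rho(\mu)\le\rho$, and scale $\lambda$ so that
$S=\lambda\cdot(x-x^*)$ satisfies $|S|\le1$ on $X$. Choose $\delta=c/\rho$ so
that $\mu(|S|<\delta)\le1/8$. Let $\sigma_T$ be the Fej\'er mean of order $T$
of the function $\sgn\sin s$. It is bounded by one, its Fourier coefficients
have absolute sum $O(\log T)$, and it is within $O(1/(T\delta))$ of $\sgn s$
for $\delta\le|s|\le1$. Taking $T=\lceil C\rho\rceil$ makes the last error at
most $1/4$, and then
$\E_\mu[\pi_T\,\sigma_T(S)]\ge\frac78\cdot\frac34-\frac18>\frac12$. Hence
$|\E_\mu[\pi_Te^{\mathrm{i}jS}]|\ge c/\log\rho$ for some integer $j$. Factor
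the exponential over the features and substitute in each factor the identity
\[
e^{\mathrm{i}\alpha}
=\frac12\int_0^{2\pi}e^{\mathrm{i}\tau}\,\one[\cos(\alpha-\tau)>0]\,d\tau .
\]
This yields a product $P=\prod_iP_i$ of finite unions of intervals with
$|\E_\mu[\pi_T\one_P]|\ge c/\log\rho$. Write one clause for each interval of
each complement $[0,1]\setminus P_i$. Give these clauses the teacher's more
likely action outside $P$, and give the default its more likely action inside
$P$. Up to a null set this is a threshold list of width one, and its fidelity
is at least $\frac12+\frac12|\E_\mu[\pi_T\one_P]|$.
\end{proof}

The hard measure can be placed near any boundary point, so the teacher need
only be linear to first order there.

\begin{corollary}[Differentiable teachers]
\label{cor:smooth}
Suppose that near an interior point $x^*$ a Borel teacher chooses between two
actions according to the sign of a function $H$. Suppose that $H(x^*)=0$, that
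$H$ is differentiable at $x^*$, and that $\nabla H(x^*)$ has more than $2w$
nonzero entries. Then $\Phi_w(\pi_T)\le1/2$, and $\fid_w(\pi_T,\mu)<1$ for
every admissible $\mu$.
\end{corollary}

\begin{proof}
Fix $N$ and use the embedding of the previous proof with
$\lambda=\nabla H(x^*)$. In \eqref{eq:embed} we have $H(x)=\eta s+o(\eta)$
uniformly as $\eta\to0$, and $|s|\ge2^{-N}$. For small $\eta$, depending on
$N$, the embedding therefore matches $\pi_T$. The bound
$1/2+CN^{-\beta_{w+1}}$ does not involve $\eta$, which proves the first claim.
For large $N$ every list thus errs on a set of $\mu_N$-measure at least $1/4$.
Every admissible $\mu$ dominates a positive multiple of $\mu_N$, which proves
the second.
\end{proof}

With more than two actions our cones need a plane, and a linear teacher needs
two features to move freely in a plane. We therefore use votes that omit pairs
of features.

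\begin{theorem}[Linear teachers]
\label{thm:linear}
For all $1\le w<d$ and $K\ge2$,
\begin{equation}
\label{eq:linear}
\min\{1,r/K\}\le\Phi^{\mathrm{lin}}\le\frac{d}{Ku}.
\end{equation}
In particular, $\Phi^{\mathrm{lin}}=1$ if and only if $w\ge d(1-1/K)$. The
left inequality is an equality if $K=2$, if $r\ge K$, if $u$ divides $d$, or if
\eqref{eq:slack} holds. For given $d$ and $K$, these cases omit at most $K^2/4$
values of $w$.
\end{theorem}

\begin{proof}
The left inequality is Proposition~\ref{prop:construct}. For the right one,
let $S=\sum_ix_i-d/2$ and take the scores $aS-\delta a^2/2$ with $\delta>0$
small. The teacher chooses the $a\in[K]$ nearest to $S/\delta$. Let $\mu$ be
uniform on the slab $1/2\le S/\delta\le K+1/2$ in $X$, whose volume is at least
$c\delta$. On a line in direction $i$ that crosses the whole slab within $X$,
the teacher's action is uniform and $b_i$ is constant. At the remaining points
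of the slab, $x_i$ is within $K\delta$ of $0$ or $1$, and these points have
volume $O(\delta^2)$. So $\mu(b_i=\pi_T)\le1/K+O(\delta)$. By \eqref{eq:vote},
\[
u\,\mu(L=\pi_T)\le\sum_{i=1}^d\mu(b_i=\pi_T)\le d/K+O(\delta).
\]
Mix in the uniform law with weight $\delta$ and let $\delta\to0$. This proves
\eqref{eq:linear}, which gives the criterion for $\Phi^{\mathrm{lin}}=1$ and
settles the cases $r\ge K$ and $u\mid d$.

If $K=2$ and $r=1$, then $2w<d$ and Theorem~\ref{thm:halfspace} applies.
Suppose that \eqref{eq:slack} holds. We may assume $u\ge2$, since $1$ divides
$d$. Let $A$ have columns $(1,i)^{\top}$ for $i\in[d]$, any two of which are
independent. Take the linear embedding with $m=2$ and $n=\binom d2$ in which
the sets $J_i$ are all pairs. For fixed $\zeta$, the votes $b_{J_i}$ partition
$Y^n$ into at most $K^n$ cylinder intersections of order $n$.
Lemmas~\ref{lem:votes} and~\ref{lem:transfer} bound the fidelity by
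$r/K+CN^{-\beta_n}$, and we let $N\to\infty$.

In an omitted case $r<K$ and $d/(r+1)<u\le d/(r+1)+r/2$. There are at most
$\sum_{r<K}\lceil r/2\rceil\le K^2/4$ such values of $u$.
\end{proof}

The same count of votes gives an explicit error floor under the uniform law,
for an oblique teacher of the kind used in Proposition~4 of
\citet{garrido2026}.

\begin{proposition}[A floor under the uniform law]
\label{prop:uniform}
Let $\mu$ be uniform, $S=\sum_ix_i-d/2$ and $\pi_T=\sgn S$. If $2w<d$, every
list of width $w$ has disagreement at least $c\,(d-2w)^2/d^{5/2}$, where $c>0$
is absolute.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. For $0<\delta\le1$ let
$\psi=\pi_T\one[|S|\le\delta]$. The law of $S$ is symmetric and unimodal with
variance $d/12$, so $\E|\psi|\ge c\delta/\sqrt d$. Let $S_i=S-x_i+1/2$, which
is log-concave with variance $(d-1)/12$ and so has density at most
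$C/\sqrt d$. The integral of $\psi$ over $x_i$ has absolute value at most
$(\delta-|S_i-\frac12|)_++(\delta-|S_i+\frac12|)_+$. Since $b_i$ does not
depend on $x_i$, we get $\E[\psi b_i]\le C\delta^2/\sqrt d$. By
\eqref{eq:vote}, $\pi_T\sum_ib_i\ge d-2w-2d\,\one[L\ne\pi_T]$ almost
everywhere. Integrating over the slab gives
\[
2d\,\mu(L\ne\pi_T)\ge\bigl(c(d-2w)\delta-Cd\delta^2\bigr)/\sqrt d .
\]
Take $\delta$ to be a small multiple of $(d-2w)/d$.
\end{proof}

A logic program can also define auxiliary predicates. A \emph{program of width
$w$ with $h$ invented predicates} is a sequence of $h+1$ two-valued lists of
width $w$. The bodies in each list may also test the outputs of the earlier
lists, at no charge to the width, and the last list gives the action.

\begin{theorem}[The cost of removing the ceiling]
\label{thm:invented}
Let $\pi_T$ be as in Theorem~\ref{thm:halfspace} with $2w<p$, and fix
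$0<\epsilon<1/2$. Let $h(\rho)$ be the least $h$ such that, for every
admissible $\mu$ with $\rho(\mu)\le\rho$, some program of width $w$ with $h$
invented predicates has fidelity at least $1-\epsilon$. Then
$h(\rho)=\Theta(\log\log\rho)$ as $\rho\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound use the embedding in the proof of
Theorem~\ref{thm:halfspace}, with $n=2w+1$, and fix $\zeta$. On a cylinder
intersection where the earlier lists are constant, the next list agrees with
an ordinary list of width $w$. By \eqref{eq:vote}, that list equals the
majority of its votes $b_1,\dots,b_n$. Fixing these votes splits the set into
at most $2^n$ cylinder intersections of order $n$, on each of which the next
list is constant too. By induction, the program is constant on each of at most
$2^{n(h+1)}$ parts. Lemma~\ref{lem:transfer} gives
$1/2-\epsilon\le C2^{n(h+1)}N^{-\beta_n}$, so $h\ge c\log N-C$ with
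$N=\log_2\rho-O(1)$.

For the upper bound we use a theorem of \citet{viola2015}. A fixed number of
players, each holding one $\ell$-bit integer, can decide whether the sum
exceeds a given threshold with public coins, error probability $1/100$, and
$O(\log\ell)$ bits of communication. A constant number of repetitions lowers
the error to $\epsilon/2$. Round each $\lambda_i(x_i-x_i^*)$ to a multiple of
$c\epsilon/\rho$, with $c$ so small that the sign of the sum changes on a set
of $\mu$-measure at most $\epsilon/2$. After scaling and shifting, the rounded
values are integers of $O(\log\rho)$ bits. Give one to each player, and fix the
coins so that the protocol errs on a set of $\mu$-measure at most $\epsilon/2$.
Given the earlier bits, each bit sent is a step function of one feature. It is
therefore an invented predicate of width one, and there are $O(\log\log\rho)$
of them.
\end{proof}

The ceiling also limits return, and so it cannot be avoided by optimizing
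return in place of fidelity.

\begin{corollary}[Return]
\label{cor:return}
Let $2w<d$, $0<\gamma<1$ and $\epsilon>0$. There is an episodic Markov decision
process on $X$, with discount $\gamma$ and rewards in $\{0,1\}$, in which a
halfspace policy has admissible discounted visitation and return
$1/(1-\gamma)$, while every list of width $w$ has return at most $1+\epsilon$.
\end{corollary}

\begin{proof}
Take a teacher with $p=d$ and a measure $\mu_N$ from
Theorem~\ref{thm:halfspace}. Draw the initial state from $\mu_N$. The teacher's
action pays $1$ and draws a fresh state from $\mu_N$, and the other action pays
$0$ and ends the episode. The teacher's visitation is then $\mu_N$. A list of
fidelity $\varphi$ has return
$\varphi/(1-\gamma\varphi)\le\varphi/(1-\varphi)$, which is at most
$1+\epsilon$ when $N$ is large.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

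Table~\ref{tab:tasks} evaluates Theorem~\ref{thm:linear} at the dimensions and
action counts of the three control tasks of \citet{garrido2026}. Each falls in
a case where the theorem is exact. The entries are worst cases over linear
teachers and visitation measures, so they do not predict the fidelities
measured there. They show that the plateau reported for LunarLander has a
possible cause that more resolution would not remove. We ran no experiments
and do not claim that it is the actual cause.

\begin{table}[ht]
\centering
\caption{Worst-case fidelity of three-literal lists on linear teachers with the
dimensions of three control tasks, and the least number of literals per clause
for which the worst-case fidelity is one.}
\label{tab:tasks}
\begin{tabular}{lcccc}
\toprule
task & $d$ & $K$ & ceiling at three literals & literals needed \\
\midrule
CartPole    & $4$ & $2$ & $1$   & $2$ \\
Acrobot     & $6$ & $3$ & $2/3$ & $4$ \\
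LunarLander & $8$ & $4$ & $1/4$ & $6$ \\
\bottomrule
\end{tabular}
\end{table}

The first limitation is the concentration of the hard measures. By
\eqref{eq:rate}, forcing the advantage on a halfspace below $\epsilon$ requires
a density of at least $e^{c/\epsilon}$. Under milder measures
Corollary~\ref{cor:smooth} and Proposition~\ref{prop:uniform} still give a
positive error floor, but we do not claim that it is sharp.

The second limitation consists of two gaps in the bounds. For linear teachers
with $K\ge3$, at most $K^2/4$ widths are settled only up to
\eqref{eq:linear}. For $w\ge2$, the two exponents in \eqref{eq:rate} differ. A
bound of order $1/N$ in Lemma~\ref{lem:cancel} for $k=w+1$ would close the
second gap.

The third limitation is scope. Proposition~\ref{prop:construct} needs additive
scores, so the widths in Table~\ref{tab:tasks} need not suffice for a general
network. The upper bounds need first-match semantics and predicates that each
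read few features. They do not apply to a vote among rules, which can add up a
linear score one literal at a time. Nor do they apply to a predicate that reads
the whole state, such as the path search in the relational experiments of
\citet{garrido2026}.

\section{Conclusion}

Clause length imposes a limit on policy distillation that neither resolution
nor list length removes. For additive teachers and worst-case admissible
visitation, the limit is exactly $\min\{1,\lfloor d/(d-w)\rfloor/K\}$. For
linear teachers, the guarantee of arbitrarily faithful conversion can be
improved from $2d$ literals per clause to $\lceil d(1-1/K)\rceil$, and no
further. Below half the dimension, even a halfspace can hold every list
arbitrarily close to chance.

\begin{thebibliography}{99}

\bibitem[Aspnes et~al.(1994)]{aspnes1994}
J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich.
The expressive power of voting polynomials.
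\emph{Combinatorica}, 14(2):135--148, 1994.

\bibitem[Babai et~al.(1992)]{babai1992}
L.~Babai, N.~Nisan, and M.~Szegedy.
Multiparty protocols, pseudorandom generators for logspace, and time-space
trade-offs.
\emph{Journal of Computer and System Sciences}, 45(2):204--232, 1992.

\bibitem[Blais and Tan(2013)]{blais2013}
E.~Blais and L.-Y. Tan.
Approximating Boolean functions with depth-2 circuits.
Electronic Colloquium on Computational Complexity, TR13-051, 2013.

\bibitem[Durcik et~al.(2019)]{durcik2019}
P.~Durcik, V.~Kova\v{c}, and C.~Thiele.
Power-type cancellation for the simplex Hilbert transform.
\emph{Journal d'Analyse Math\'ematique}, 139:67--82, 2019.

\bibitem[Filmus and Minzer(2026)]{filmus2026}
Y.~Filmus and D.~Minzer.
On the proof of Friedgut's DNF conjecture.
arXiv:2611.40054, 2026.

\bibitem[Garrido-Merch\'an(2026)]{garrido2026}
E.~C. Garrido-Merch\'an.
From black box to executable logic: Explainable reinforcement learning through
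Prolog expert systems.
arXiv:2607.15459, 2026.

\bibitem[H{\aa}stad and Goldmann(1991)]{hastad1991}
J.~H{\aa}stad and M.~Goldmann.
On the power of small-depth threshold circuits.
\emph{Computational Complexity}, 1:113--129, 1991.

\bibitem[Kova\v{c}(2012)]{kovac2012}
V.~Kova\v{c}.
Boundedness of the twisted paraproduct.
\emph{Revista Matem\'atica Iberoamericana}, 28(4):1143--1164, 2012.

\bibitem[Nisan(1993)]{nisan1993}
N.~Nisan.
The communication complexity of threshold gates.
In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, pages 301--315,
1993.

\bibitem[O'Donnell and Wimmer(2007)]{odonnell2007}
R.~O'Donnell and K.~Wimmer.
Approximation by DNF: Examples and counterexamples.
In \emph{Automata, Languages and Programming (ICALP)}, 2007.

\bibitem[Rivest(1987)]{rivest1987}
R.~L. Rivest.
Learning decision lists.
\emph{Machine Learning}, 2(3):229--246, 1987.

\bibitem[Tao(2016)]{tao2016}
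T.~Tao.
Cancellation for the multilinear Hilbert transform.
\emph{Collectanea Mathematica}, 67:191--206, 2016.

\bibitem[Viola(2015)]{viola2015}
E.~Viola.
The communication complexity of addition.
\emph{Combinatorica}, 35(6):703--747, 2015.

\bibitem[Zorin-Kranich(2017)]{zorin2017}
P.~Zorin-Kranich.
Cancellation for the simplex Hilbert transform.
\emph{Mathematical Research Letters}, 24(2):581--592, 2017.

\end{thebibliography}

\end{document}
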